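# On the limits of normal approximation for sequential LS-estimates of unstable autoregressive processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Gaussian AR(p) process with $p\ge2$, the paper gives a lower bound on the error of normal approximation for the sequential least squares estimate, standardized by the symmetric square root of the observed Fisher information matrix. There is a constant $q=q(p)$ such that, for large $N$, every stopping time with values between $(\log N)^q$ and $N$ has worst-case Kolmogorov error at least $(\log N)^{-q}$ over the stability region. The error arises near the seasonal random walk, whose unit roots are all simple. For $p=1$, in contrast, the error can be made polynomially small. For $p=2$ the logarithmic order is shown to be correct near that point, up to the value of the exponent.

## 1 Introduction

Let the observations follow the AR(p) equation
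$$x_k=\theta'X_{k-1}+\varepsilon_k,\qquad X_k=(x_k,\dots,x_{k-p+1})',\qquad X_0=0,\tag{1.1}$$
where $\theta\in R^p$ is unknown and the $\varepsilon_k$ are independent $\mathcal N(0,1)$ variables. The least squares estimate (LSE) and the observed Fisher information matrix are
$$\theta(t)=M_t^{-1}\sum_{k\le t}X_{k-1}x_k,\qquad M_t=\sum_{k\le t}X_{k-1}X_{k-1}'.$$
The stability region $\Lambda_p$ consists of those $\theta$ for which all roots of $z^p-\theta_1z^{p-1}-\dots-\theta_p$ have modulus less than one. Its closure is denoted by $[\Lambda_p]$. Put
$$Z_t(\theta)=M_t^{1/2}(\theta(t)-\theta).\tag{1.2}$$
All matrix square roots in this paper are symmetric.

For nonrandom $t\to\infty$ the vector (1.2) is asymptotically normal in $\Lambda_p$, whereas functionals of Brownian motions appear on the boundary (Chan and Wei (1988)). For $p=1$, Lai and Siegmund (1983) restored normality, uniformly in $\theta\in[-1,1]$, by stopping at
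$$\tau(h)=\inf\{t:\operatorname{tr}M_t\ge h\};\tag{1.3}$$
see also Shiryaev and Spokoiny (1997). Galtchouk and Konev (2004, 2008, 2010) developed this approach for higher orders. Theorem 2.1 of their 2008 paper gives normality under (1.3), uniformly on compact subsets of a set $\tilde\Lambda_p\supset\Lambda_p$ defined by three conditions. The first two say that $\theta\in[\Lambda_p]$ and that the unit roots are simple. The third makes $M_t/\operatorname{tr}M_t$ converge to a nonrandom positive definite matrix. Other routes to uniform inference change the estimate or the reference law (Ying, Khamaru and Zhang (2023), Holberg and Ditlevsen (2023)).

These results concern particular procedures. They leave open whether a better stopping time could remove the compactness restriction, or the third condition, at a reasonable cost.

We show that for $p\ge2$ it cannot. Any rule that takes at least $1/\delta$ observations and makes (1.2) normal to within $\delta$ throughout $\Lambda_p$ has worst-case expected sample size at least $\exp(\delta^{-\gamma})$, for small $\delta$ and some $\gamma=\gamma(p)>0$. The obstruction is found near
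$$\theta^0=(0,\dots,0,1)',$$
that is, near the seasonal random walk $x_k=x_{k-p}+\varepsilon_k$. This point satisfies the first two conditions of Galtchouk and Konev but not the third.

The work closest in method is that on very weak expansions by Woodroofe (1989), Woodroofe and Coad (1997) and, for stationary AR(p), Weng and Woodroofe (2006). From it we take the idea of averaging over the parameter and integrating by parts, using the fact that stopping does not change the likelihood. Those papers expand the law of the pivot for a given design. We construct an average that no stopping time can make small. We know of no earlier lower bound for this problem that covers all stopping times.

Section 2 states the results and proves the lower bound. The lemmas that it uses are proved in Section 3. Section 4 constructs, for $p=2$, a rule with logarithmic accuracy near $\theta^0$.

## 2 Sequential least squares estimate. Lower bound for all stopping times.

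Stopping times may be randomized by auxiliary variables that are independent of the noise and whose law does not depend on $\theta$. For $U\subset R^p$ let
$$\Delta(\tau,U)=\sup_{\theta\in U}\sup_{w\in R^p}\left|\mathbf P_\theta(Z_\tau(\theta)\le w)-\Phi_p(w)\right|,$$
where $\Phi_p$ is the standard normal distribution function in $R^p$. Put
$$U_N=\{\theta\in\Lambda_p:|\theta-\theta^0|\le1/\log N\}.$$

**Theorem 2.1.** *Let $p\ge2$ in the Gaussian model (1.1). There are positive constants $q$ and $N_0$, depending only on $p$, such that for every integer $N\ge N_0$ and every stopping time with $(\log N)^q\le\tau\le N$,*
$$\Delta(\tau,U_N)\ge(\log N)^{-q}.$$

**Corollary 2.1.** *In the same model, let $\delta>0$ be sufficiently small. If a finite stopping time satisfies $\tau\ge1/\delta$ and $\Delta(\tau,\Lambda_p)\le\delta$, then*
$$\sup_{\theta\in\Lambda_p}\mathbf E_\theta\tau\ge\exp(\delta^{-1/(2q)}).$$

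Indeed, apply the theorem to $\tau\wedge N$ with $N=\lfloor\exp((2\delta)^{-1/q})\rfloor$. It gives $\sup_\theta\mathbf P_\theta(\tau>N)\ge\delta$, so $\sup_\theta\mathbf E_\theta\tau\ge\delta N$.

**Remark 2.1.** The theorem is false for $p=1$. Let $|\theta|\le1$ and $\tau=\tau(h)$. Since $\sum_{k<t}\varepsilon_k^2\le4M_t$, with probability $1-O(1/h)$ one has $\tau\le8h$ and $\max_{k\le8h}|\varepsilon_k|\le\log h$. On this event $|x_k|\le|x_{k-1}|+\log h$. Together with $M_{\tau-1}<h\le M_\tau$, this gives $\tau\ge h^{1/4}$ and $|x_{\tau-1}|=O((h\log h)^{1/3})$. In $h^{-1/2}\sum_{k\le\tau}x_{k-1}\varepsilon_k$, shrink the last regressor so that the squared regressors add up to $h$. The result is exactly $\mathcal N(0,1)$ by Lemma 4.2. With probability $1-O(1/h)$ it differs from $Z_\tau$ by $O(h^{-1/6}\log^2h)$. Hence $\Delta(\tau(h),[-1,1])=O(h^{-1/7})$.

The proof of Theorem 2.1 uses a family of parameters in which two of the unit roots are damped. Let $z_1=1$ and $z_2=e^{2\pi\mathrm i/p}$. Put $v_i=(\operatorname{Re}z_i^j)_{j=1}^p$ and $V=(v_1,v_2)$. For $c\in R^2$ let $\theta^c=\theta^0-Vc$ and $\mathbf P_c=\mathbf P_{\theta^c}$. Under $\mathbf P_c$,
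$$\zeta_k=\varepsilon_k-c'\xi_k,\qquad\text{where }\ \zeta_k=x_k-x_{k-p},\quad\xi_k=V'X_{k-1}.$$
For $z^p=1$ we use the seasonal filters $u_k(z)=\sum_{j=0}^{p-1}z^jx_{k-j}$, as in Chan and Wei (1988) and Hylleberg et al. (1990). They satisfy
$$u_k(z)=zu_{k-1}(z)+\zeta_k,\qquad\xi_{k,i}=\operatorname{Re}(z_iu_{k-1}(z_i)).\tag{2.1}$$
Define
$$Q_t=\sum_{k\le t}\zeta_k^2,\qquad I_t(z)=\sum_{k\le t}|u_{k-1}(z)|^2,\qquad J_t=V'M_tV,$$
$$\hat c_t=-J_t^{-1}\sum_{k\le t}\xi_k\zeta_k,\qquad Y_t(c)=J_t^{1/2}(\hat c_t-c).$$
The inverse exists a.s. for $t>p$. Taking squared moduli in (2.1) and summing, one gets
$$|u_t(z_i)|^2=Q_t-2(J_t\hat c_t)_i,\qquad i=1,2.\tag{2.2}$$

*Proof of Theorem 2.1.* Suppose that the assertion is false. Then along a sequence with $q\to\infty$ and $N\to\infty$ there are stopping times such that
$$n\le\tau\le N,\qquad\Delta(\tau,U_N)<1/n,\qquad\text{where }L=\log N,\ n=L^q.\tag{2.3}$$
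All limits are taken along this sequence, and $C$ denotes constants that do not vary along it. Put $K^2=\sqrt q\,\log L$, so that
$$\log L=o(K^2),\qquad K^2=o(\log n).\tag{2.4}$$

*Step 1. A measure free of the parameter.* Introduce the statistics
$$y=Y_\tau(0)/K,\qquad\rho=J_\tau^{1/2}/K,\qquad s=Q_\tau/(2K^2),$$
so that $Y_\tau(c)/K=y-\rho c$. Let
$$\mathcal R=\{\tau/2\le Q_\tau\le2\tau,\ \ I_\tau(z)\ge n^{1/4}\tau\text{ whenever }z^p=1\}.$$
On $\mathcal F_\tau$ the likelihood ratio is $d\mathbf P_c/d\mathbf P_0=\exp\{(|Y_\tau(0)|^2-|Y_\tau(c)|^2)/2\}$. Therefore the measure
$$d\nu=2\pi K^{-2}\,1_{\mathcal R}\,e^{|Y_\tau(c)|^2/2}\,d\mathbf P_c\tag{2.5}$$
does not depend on $c$. By Lemma 3.3, for each fixed Lipschitz function $f$ with compact support,
$$\int f(y-\rho c)\,d\nu=\int_{R^2}f(\omega)\,d\omega+o(1/L)\tag{2.6}$$
uniformly in $c\ge0$ with $c_1+c_2\le n^{-1/2}$.

Consider the sector
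$$\Sigma=\{c=(\lambda e^\alpha,\lambda e^{-\alpha}):\lambda\ge0,\ |\alpha|\le1\},\qquad dc=2\lambda\,d\lambda\,d\alpha,$$
and put $\lambda_0=N^{-2}$, $\lambda_1=n^{-3/4}$. For a large constant $r$, chosen below, let
$$\mathcal A=\{y-\rho c\in[1/2,2r]^2\text{ for some }c\in\Sigma\text{ with }\lambda\le\lambda_1\}.$$
By Lemma 3.4 there is an event $\mathcal G\subset\mathcal A\cap\mathcal R$ with $\nu(\mathcal A\setminus\mathcal G)=o(1/L)$ on which, uniformly,
$$y_i\ge1/3,\qquad y_1\asymp y_2,\qquad\rho=s(I+o(1))\operatorname{diag}(1/y_1,1/y_2).\tag{2.7}$$
On $\mathcal R$ we also have $s\lambda_0\to0$ and $s\lambda_1\to\infty$ uniformly. We shall show that (2.6) and (2.7) are incompatible.

*Step 2. The test statistic.* Lemma 3.5 provides a smooth probability density $g$ supported in $[1/2,2]^2$ and a function $b\in C^1([-1,1];R^2)$ with
$$b(\pm1)=0,\qquad\int_{-1}^1b(\alpha)\,d\alpha=0.\tag{2.8}$$
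Put $B(c)=\lambda^{-2}b(\alpha)$ in $\Sigma$ and $B=0$ elsewhere. The lemma ensures two properties. First,
$$\sqrt{c_1}\,\partial_1B_1+\sqrt{c_2}\,\partial_2B_2\ge\lambda^{-5/2}\quad\text{inside }\Sigma.\tag{2.9}$$
Second, the function
$$\Psi(y)=\int_\Sigma B(c)'\left[\nabla g\Big(y_1-\frac{c_1}{y_1},\,y_2-\frac{c_2}{y_2}\Big)-1_{\{\lambda\le1\}}\nabla g(y)\right]dc\tag{2.10}$$
on $(0,\infty)^2$, extended by zero, is continuous and integrable, vanishes outside $[1/2,\infty)^2$, and has $\int\Psi(y)\,dy>0$.

Let $\chi_0$ be a smooth function with values in $[0,1]$, equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$. Put $\chi(c)=\chi_0(\lambda/\lambda_1)1_{\{\lambda\ge\lambda_0\}}$ and
$$\Xi=\int_\Sigma\chi(c)\,B(c)'(\nabla g)(y-\rho c)\,dc.$$
Since $\int\chi|B|\,dc=O(L)$ and $\int\nabla g=0$, relation (2.6) gives $\int\Xi\,d\nu\to0$. Moreover $|\Xi|=O(L)$, and $\Xi=0$ outside $\mathcal A$. Hence
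$$\int_{\mathcal G}\Xi\,d\nu\to0.\tag{2.11}$$
We split this integral by means of $\varphi(y)=\chi_0(|y|/(2r))$.

*Step 3. Bounded $y$.* The vector measure $B(c)\,dc$ is invariant under dilations. Replacing $c$ by $c/s$ and using (2.8), one obtains on $\mathcal R$
$$\Xi=\int_{\Sigma\cap\{\lambda\ge s\lambda_0\}}\chi_0\Big(\frac{\lambda}{s\lambda_1}\Big)B(c)'\left[\nabla g(y-s^{-1}\rho c)-1_{\{\lambda\le1\}}\nabla g(y)\right]dc.$$
On $\mathcal G\cap\{|y|\le2r\}$ the integrand is $O(1/\lambda)$ and has uniformly bounded support. By (2.7), $\Xi=\Psi(y)+o(1)$ uniformly on this event.

By (2.6) with $c=0$, the image of $\nu$ under $y$ converges vaguely to Lebesgue measure. Also $\{\varphi(y)\Psi(y)\ne0\}\subset\mathcal A$, as one sees by taking $c=0$. Consequently
$$\int_{\mathcal G}\varphi(y)\,\Xi\,d\nu\to\int\varphi(y)\Psi(y)\,dy.\tag{2.12}$$
The limit is positive if $r$ is large.

*Step 4. Large $y$.* Consider an outcome in $\mathcal G$ with $|y|\ge r$. Let $c\in\Sigma$ be such that $\omega=y-\rho c\in[1/2,2]^2$. By (2.7),
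$$sc_i=y_i(y_i-\omega_i+o(y_i)),\qquad i=1,2.$$
If $y_i$ is the larger coordinate, then $sc_i\ge y_i^2/2$. The other coordinate satisfies $2y_j^2\ge sc_j\ge e^{-2}sc_i$. Thus both coordinates exceed $r/8$, and
$$sc_i=y_i^2(1+O(1/r)+o(1)),\qquad i=1,2,$$
with an absolute constant in $O(1/r)$. It follows that
$$\rho^{-1}=s^{-1/2}\left[\operatorname{diag}(\sqrt{c_1},\sqrt{c_2})+\sqrt\lambda\,(O(1/r)+o(1))\right].$$
The derivatives of $B$ are $O(\lambda^{-3})$. So (2.9) gives $\operatorname{div}_c(\rho^{-1}B)\ge0$ at all such $c$, provided that $r$ is large. Fix $r$ so that this holds and the limit in (2.12) is positive.

At these points $\lambda\ge1/s>2\lambda_0$, so the lower cutoff in $\chi$ plays no role. Integration by parts yields
$$\Xi=\int_\Sigma g(y-\rho c)\operatorname{div}_c(\chi\rho^{-1}B)\,dc\ \ge\ -\frac{C}{\sqrt{s\lambda_1}}\ \lambda_1^{-2}\int_{\Sigma\cap\{\lambda\le\lambda_1\}}g(y-\rho c)\,dc.$$
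The negative term comes from $\nabla\chi$, which is supported here in $\lambda_1/2\le\lambda\le\lambda_1$. Its $\nu$-integral tends to zero, by (2.6) and because $s\lambda_1\to\infty$ uniformly. Therefore
$$\liminf\int_{\mathcal G}(1-\varphi(y))\,\Xi\,d\nu\ge0.$$
Together with (2.12), this contradicts (2.11). Theorem 2.1 is proved. $\Box$

The next result shows that for $p=2$ the bound in Theorem 2.1 can be improved only in its exponent.

**Theorem 2.2.** *Let $p=2$ in the Gaussian model (1.1), and let $U=\{\theta\in[\Lambda_2]:\theta_2\ge0\}$. There is $\gamma>0$ such that, for all large $N$, some randomized stopping time with $\sqrt N\le\tau\le N$ satisfies $\Delta(\tau,U)\le(\log N)^{-\gamma}$. Consequently, for large $N$,*
$$(\log N)^{-q}\le\inf_{\sqrt N\le\tau\le N}\Delta(\tau,U)\le(\log N)^{-\gamma}.$$

The construction is deferred to the Appendix. We do not determine the best exponents.

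## 3 Auxiliary propositions.

For $c\ge0$ write
$$\beta=c_1+c_2,\qquad\mathcal E_k(c)=c_1|u_k(z_1)|^2+c_2|u_k(z_2)|^2.$$
Lemmas 3.2–3.4 refer to the sequence (2.3).

**Lemma 3.1.** *Let $c\ge0$ and $0<\beta\le1$. Then $\theta^c\in[\Lambda_p]$ and $\mathbf E_c\mathcal E_k(c)\le3$. For all integers $j\ge1$ and all $v\ge0$,*
$$\mathbf P_c\Big(\max_{k\le j/\beta}\mathcal E_k(c)\ge v\Big)\le Cje^{-v/4}.$$

*Proof.* Regard $\tilde u_k=(\sqrt{c_1}\,u_k(z_1),\sqrt{c_2}\,u_k(z_2))$ as a vector of $R\times\mathbb C=R^3$, so that $\mathcal E_k=|\tilde u_k|^2$. Let $O$ be the orthogonal map of multiplication by $(z_1,z_2)$, and let $w=(\sqrt{c_1},\sqrt{c_2},0)'$. By (2.1),
$$c'\xi_k=w'O\tilde u_{k-1},\qquad\tilde u_k=(I-ww')O\tilde u_{k-1}+w\varepsilon_k.\tag{3.1}$$
With zero noise and arbitrary initial values, $|\tilde u_k|$ does not increase. Then $\zeta_k$ is bounded and $x_k=O(k)$, so no characteristic root lies outside the unit circle.

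Since $(I-ww')^2+ww'\le I$, induction shows that the centered Gaussian vector $\tilde u_k$ has covariance at most $I$. Hence $\mathbf E_c\mathcal E_k\le3$ and $\mathbf E_ce^{\mathcal E_k/4}\le2^{3/2}$.

Let $a$ be the component of $O\tilde u_{k-1}$ along $w/|w|$. Then
$$\mathcal E_k=\mathcal E_{k-1}-a^2+((1-\beta)a+\sqrt\beta\,\varepsilon_k)^2.$$
A Gaussian integration and the inequality $(1-\beta)^2\le1-\beta/2$ give
$$\mathbf E_c(e^{\mathcal E_k/4}\mid\mathcal F_{k-1})\le(1-\beta/2)^{-1/2}e^{\mathcal E_{k-1}/4}.$$
Thus $e^{\mathcal E_k/4-\beta k}$ is a supermartingale. It remains to apply the maximal inequality on each of $j$ consecutive blocks of length $\lceil1/\beta\rceil$. $\Box$

**Lemma 3.2.** *Uniformly in $c\ge0$ with $\beta\le n^{-1/2}$, one has $\mathbf P_c(\mathcal R)=1-O(1/n)$. On $\mathcal R$ there is a diagonal matrix $d=\operatorname{diag}(d_1,d_2)$, depending only on the observations, such that $d_i\ge\sqrt n$ and*
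$$J_\tau=d(I+E_1)d,\qquad J_\tau^{1/2}=(I+F_1)d,\qquad\|E_1\|+\|F_1\|=O(n^{-1/8}).\tag{3.2}$$
*Moreover, on $\mathcal R$,*
$$Y_\tau(c)=-\bar V'Z_\tau(\theta^c)+O(n^{-1/8}|Z_\tau(\theta^c)|),\tag{3.3}$$
*where $\bar V$ has the orthonormal columns $v_i/|v_i|$.*

*Proof.* Outside an event of probability $O(1/n)$, the following hold for all $k\le N$ and all $z$ with $z^p=1$:
$$|c'\xi_k|^2\le8L\beta\le n^{-1/3},\qquad\Big|\sum_{j\le k}\varepsilon_j^2-k\Big|\le\frac k{10}\quad\text{if }k\ge n/2,$$
$$\Big|\sum_{j\le k}u_{j-1}(z)\varepsilon_j\Big|\le k^{-1/2}I_k(z)+4Lk^{1/2}.$$
The first follows from (3.1) and Lemma 3.1, and the second from the exponential bound for $\chi^2$ variables. For the third, apply Markov's inequality to the exponential martingales of the real and imaginary parts with parameter $\pm k^{-1/2}$. Each application has failure probability at most $N^{-2}$.

The first two bounds give $k/2\le Q_k\le2k$ for $n/2\le k\le N$. Suppose that $I_t(z)<n^{1/4}t$ for some $t\in[n,N]$. Then for $t/2\le k\le t$,
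$$\Big|\sum_{j\le k}u_{j-1}(z)\zeta_j\Big|\le C(n^{1/4}+L)\sqrt t+n^{1/8-1/6}\,t=o(t).$$
By (2.1), $|u_k(z)|^2\ge Q_k-o(t)\ge t/5$ for these $k$. Hence $I_t(z)\ge t^2/11$, a contradiction. This proves the first assertion.

Now work on $\mathcal R$ and omit the index $\tau$ from $Q$, $I(z)$, $M$ and $J$. For distinct roots of unity $z,\tilde z$, multiplying the recursions (2.1) and summing gives
$$|1-z\bar{\tilde z}|\,\Big|\sum_{k\le\tau}u_{k-1}(z)\overline{u_{k-1}(\tilde z)}\Big|\le|u_\tau(z)u_\tau(\tilde z)|+\sqrt{QI(z)}+\sqrt{QI(\tilde z)}+Q.$$
Similarly $|u_\tau(z)|^2\le Q+2\sqrt{QI(z)}$. So the right side is $O(n^{-1/8})\sqrt{I(z)I(\tilde z)}$.

Let $D$ be the real symmetric matrix with eigenvectors $(1,z,\dots,z^{p-1})'$ and eigenvalues $\sqrt{I(z)/p}$. We have shown that $M=D(I+E)D$ with $\|E\|=O(n^{-1/8})$. Further, $DV=\bar Vd$ with $d_i=|v_i|\sqrt{I(z_i)/p}\ge\sqrt n$. Hence $J=d(I+\bar V'E\bar V)d$. Lemma 4.1 now gives (3.2), and also $M^{1/2}=(I+F)D$ with $\|F\|=O(n^{-1/8})$.

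Finally, $J^{1/2}Y_\tau(c)=-V'M^{1/2}Z_\tau(\theta^c)$. By symmetry of the square roots, this reads
$$d(I+F_1')Y_\tau(c)=-d\,\bar V'(I+F')Z_\tau(\theta^c),$$
which implies (3.3). $\Box$

**Lemma 3.3.** *Relation (2.6) holds.*

*Proof.* By Lemma 3.1, each $\theta^c$ in question is a limit of points of $U_N$. Since $\tau$ is bounded, the $\mathbf P_\theta$-law of $Z_\tau(\theta)$ is weakly continuous in $\theta$. So its Kolmogorov distance from $\Phi_p$ is at most $1/n$ at $\theta^c$ as well.

Put $a=1/(8p)$ and cover $[-n^a,n^a]^p$ by $O(n^{1/4})$ disjoint half-open cubes of side $n^{-a}$. The probability of each cube differs from its normal probability by at most $2^p/n$. Combining this with Lemma 3.2, one gets
$$\Big|\mathbf E_c1_{\mathcal R}f_1(Y_\tau(c))-\int f_1\,d\Phi_2\Big|\le Cn^{-a}\big(\sup|f_1|+\operatorname{Lip}f_1\big)$$
for every bounded Lipschitz function $f_1$. Take $f_1(w)=2\pi K^{-2}f(w/K)e^{|w|^2/2}$. Then $\int f_1\,d\Phi_2=\int f$, and the right side is $n^{-a}e^{O(K^2)}=o(1/L)$ by (2.4). $\Box$

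**Lemma 3.4.** *For each fixed $r\ge1$ there is an event $\mathcal G\subset\mathcal A\cap\mathcal R$ such that $\nu(\mathcal A\setminus\mathcal G)=o(1/L)$ and (2.7) holds uniformly on $\mathcal G$.*

*Proof.* Constants may depend on $r$. We work on $\mathcal A\cap\mathcal R$ and omit the index $\tau$ from $Q$, $J$ and $\hat c$. Put $a=d\hat c/K$. By (3.2),
$$y=(I+F_1)a,\qquad\rho=(I+F_1)d/K,\qquad(J\hat c)_i=Kd_i(a_i+o(|a|)).\tag{3.4}$$
For a point $c$ as in the definition of $\mathcal A$, it follows that
$$2/5\le a_i-d_ic_i/K\le3r,\qquad i=1,2.$$
In particular $a_i\ge2/5$, $\hat c_i>c_i$, and $\hat\beta=\hat c_1+\hat c_2=o(1)$.

We first show that
$$K^2|a|^2\le C\tau\min(\hat c_1,\hat c_2).\tag{3.5}$$
Let $a_i$ be the larger coordinate of $a$ and $a_j$ the other one. By (2.2), $(J\hat c)_i\le Q/2\le\tau$. So $Kd_ia_i\le2\tau$, that is, $\tau\hat c_i\ge K^2a_i^2/2$. If $a_i\le6r$, then $a_j\asymp|a|$ and the same argument applies to $j$. If $a_i>6r$, then $c_i\ge\hat c_i/2$, and hence $\hat c_j\ge c_j\ge e^{-2}\hat c_i/2$. This proves (3.5).

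Choose $\eta\to0$ so slowly that $\eta\ge1/L$ and $\eta K^2/\log L\to\infty$. Define
$$\mathcal G=\mathcal A\cap\mathcal R\cap\{\mathcal E_\tau(\hat c)\le\eta\tau\hat\beta\}.$$
By (2.2), $\mathcal E_\tau(\hat c)=\hat\beta Q-2K^2|y|^2$. On $\mathcal G$, therefore, $\tau\hat\beta\asymp K^2|a|^2$, and (3.5) gives $\hat c_1\asymp\hat c_2$. Then $|u_\tau(z_i)|^2=O(\eta\tau)$, and (2.2) yields
$$Kd_i(a_i+o(|a|))=(1+o(1))\,Q/2,\qquad i=1,2.$$
Multiplying by $\hat c_i$, one finds $a_i|a|\ge|a|^2/C$. Hence $a_1\asymp a_2$, $y_i=(1+o(1))a_i$ and $d_i/K=(1+o(1))s/y_i$. In view of (3.4), this is (2.7).

It remains to estimate the measure of $\mathcal B=(\mathcal A\cap\mathcal R)\setminus\mathcal G$. Consider the random rectangle
$$\Pi=\{c:d_i|c_i-\hat c_i|\le1,\ i=1,2\},$$
of area $4/(d_1d_2)$. On $\mathcal B$, every $c\in\Pi$ satisfies $|Y_\tau(c)|\le2$ and $c_i/\hat c_i=1+O(1/K)$. By (3.5) and the definition of $\mathcal B$, it also satisfies
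$$d_1d_2=\frac{K^2a_1a_2}{\hat c_1\hat c_2}\le\frac{C\tau}\beta,\qquad\tau\beta\ge\frac{K^2}C,\qquad\frac1N\le\beta\le1,\qquad\mathcal E_\tau(c)\ge\frac{\eta\tau\beta}2.$$
Apply Fubini's theorem, and for each $c$ represent $\nu$ through $\mathbf P_c$ by (2.5):
$$\nu(\mathcal B)=\int dc\int_{\mathcal B}\frac{d_1d_2}41_{\{c\in\Pi\}}\,d\nu\le C\int_{c\ge0,\ 1/N\le\beta\le1}\mathbf E_c\Big[\tau\beta;\ \tau\beta\ge\frac{K^2}C,\ \mathcal E_\tau(c)\ge\frac{\eta\tau\beta}2\Big]\frac{dc}{\beta^2}.$$
Split the expectation according to $j-1<\tau\beta\le j$ and use Lemma 3.1. This gives
$$\nu(\mathcal B)\le CL\sum_{j\ge K^2/C}j^2e^{-\eta(j-1)/8}\le CL\eta^{-3}e^{-\eta K^2/C}=o(1/L).$$
Since $\nu$ is carried by $\mathcal R$, the lemma follows. $\Box$

**Lemma 3.5.** *There exist $b$ and $g$ with the properties stated in Step 2 of the proof of Theorem 2.1.*

*Proof.* Let $\sigma(\alpha)=1/(1+e^{-\alpha})$. On the space of $C^1$ functions satisfying (2.8), define
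$$Tb=e^{-\alpha/2}(\dot b_1-2b_1)-e^{\alpha/2}(\dot b_2+2b_2),\qquad\ell(b)=\int_{-1}^1(b_2-b_1)\,\sigma\,d\alpha,$$
where the dot denotes $d/d\alpha$. Direct differentiation shows that the left side of (2.9) equals $\frac12\lambda^{-5/2}Tb$.

We claim that the range of $(T,\ell)$ is dense in $C[-1,1]\times R$. Suppose that a finite signed measure $\mu$ and a number $\kappa$ satisfy $\int Tb\,d\mu+\kappa\ell(b)=0$ for all $b$. Then there are constants $A_1,A_2$ such that, as distributions on $(-1,1)$,
$$-\dot\mu-\tfrac32\mu=e^{\alpha/2}(A_1+\kappa\sigma),\qquad\dot\mu-\tfrac32\mu=e^{-\alpha/2}(A_2-\kappa\sigma).\tag{3.6}$$
Adding these equations gives
$$-3\mu=A_1e^{\alpha/2}+A_2e^{-\alpha/2}+2\kappa\sigma\sinh(\alpha/2).$$
Thus $\mu$ extends to a meromorphic function, and (3.6) extends with it. If $\kappa\ne0$, then $\mu$ has a simple pole at $\alpha=\pi\mathrm i$ and $\dot\mu$ has a double pole there, which contradicts (3.6). So $\kappa=0$. The first equation in (3.6) now reads
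$$\tfrac23A_1e^{\alpha/2}+\tfrac13A_2e^{-\alpha/2}=A_1e^{\alpha/2},$$
whence $A_1=A_2=0$. Thus $\mu$ is carried by $\{-1,1\}$. Since $Tb(\pm1)$ can be prescribed freely, $\mu=0$. The claim follows from the Hahn–Banach theorem.

Fix $b$ with $Tb\ge2$ and $\ell(b)>0$. Then (2.9) holds.

The continuity of $\Psi$ and the statement about its support follow directly from (2.10). For $y\in(0,\infty)^2$ and $m\ge2$ put
$$\Psi_m(y)=\int_{\Sigma\cap\{\lambda\ge1/m\}}\chi_0(\lambda/m)\,B(c)'\nabla g(\omega)\,dc,\qquad\omega_i=y_i-c_i/y_i.$$
By (2.8), $\Psi_m\to\Psi$ uniformly on bounded sets. For large $|y|$, the integrand vanishes unless $y_1\asymp y_2$ and $\lambda\asymp|y|^2$, and its support has area $O(|y|^2)$. One integration by parts gives
$$|\Psi_m(y)|\le C|y|\cdot|y|^{-6}\cdot|y|^2=C|y|^{-3}$$
uniformly in $m$. So $\Psi$ is integrable and $\int\Psi=\lim\int\Psi_m$.

For fixed $c>0$ the map $y\mapsto\omega$ is a bijection of $(0,\infty)^2$ onto $R^2$, with
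$$dy=G(c,\omega)\,d\omega,\qquad G(c,\omega)=\frac14\prod_{i=1}^2\Big(1+\frac{\omega_i}{\sqrt{\omega_i^2+4c_i}}\Big).$$
Changing variables, integrating by parts in $\omega$ and letting $m\to\infty$, one gets
$$\int\Psi(y)\,dy=-2\int g(\omega)\int_{-1}^1b(\alpha)'k(\alpha,\omega)\,d\alpha\,d\omega,\qquad k(\alpha,\omega)=\int_0^\infty\nabla_\omega G\,\frac{d\lambda}\lambda.$$
Here $|\nabla_\omega G|\le C\min(\lambda,\lambda^{-1/2})$, so $k$ is continuous on $[-1,1]\times[1/2,2]^2$. From the formula
$$\int_0^\infty(1+u)^{-3/2}(1+a^2u)^{-1/2}\,du=\frac2{1+a},\qquad a\ge0,$$
one finds $k(\alpha,(1,1))=\frac12(1+\sigma,\,2-\sigma)'$. By (2.8), $\int\Psi$ tends to $\ell(b)>0$ as the support of $g$ shrinks to $(1,1)$. It remains to take $g$ with sufficiently small support. $\Box$

## 4 Appendix.

We record two known facts, with short proofs, and then prove Theorem 2.2. A sharper form of the first is due to Mathias (1997). The second is a standard device of martingale limit theory.

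**Lemma 4.1.** *Let $D$ be symmetric positive definite and $M=D(I+E)D$, where $E$ is symmetric and $\|E\|\le1/2$. Then $M^{1/2}=(I+F)D$, where $\|F\|_2\le\sqrt2\,\|E\|_2$ in the Frobenius norm.*

*Proof.* The matrix $F=M^{1/2}D^{-1}-I$ satisfies $M^{1/2}F+FD=DE$. Use an eigenbasis of $M^{1/2}$ on the left and one of $D$ on the right, with eigenvalues $m_i$ and $d_j$. Then
$$F_{ij}=\frac{m_i}{m_i+d_j}(M^{-1/2}DE)_{ij}.$$
Finally, $\|M^{-1/2}D\|^2=\|(I+E)^{-1}\|\le2$. $\Box$

**Lemma 4.2.** *Let $g_k$ be predictable vectors with $\sum g_kg_k'\le\Gamma$ for a nonrandom matrix $\Gamma$. Let $e$ be an independent standard normal vector. Then $\sum g_k\varepsilon_k+(\Gamma-\sum g_kg_k')^{1/2}e$ has law $\mathcal N(0,\Gamma)$.*

*Proof.* For each vector $a$, the martingale $\exp\sum_{k\le t}\{\mathrm i\,a'g_k\varepsilon_k+(a'g_k)^2/2\}$ is bounded and has mean one. This gives the characteristic function. $\Box$

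*Proof of Theorem 2.2.* For $p=2$ one has $U=\{\theta^c:c\ge0,\ \beta\le1\}$. The matrix $\bar V$ is orthogonal and $Y_t(c)=-\bar V'Z_t(\theta^c)$. A bounded Lipschitz distance $O(\delta)$ from the normal law implies a Kolmogorov distance $O(\sqrt\delta)$. So it suffices to bound the former for $Y_\tau(c)$ by a negative power of $L=\log N$.

The rule chooses a time scale at random and then applies rejection sampling to the coordinates that have a unit root at that scale.

*Step 1. The acceptance function.* Let $W$ be a Brownian motion, let $\|W\|$ be its norm in $L^2[0,1]$, and put $\eta=(1-W(1)^2)/(2\|W\|)$. For $R\ge1$, $|v|\le R$ and $0<\delta\le1$,
$$\mathbf P(|\eta-v|\le\delta/2)\ge\delta e^{-CR^2}.\tag{4.1}$$
To see this, write $W(t)=tW(1)+W^\circ(t)$. The independent bridge satisfies $\sup|W^\circ|\le1/(100R)$ with probability at least $e^{-CR^2}$. Given such a bridge, $\eta$ is an $O(R^4)$-Lipschitz function of $W(1)\in[1/(10R),10R]$, and its range contains $[-2R,2R]$. The normal density is at least $e^{-CR^2}$ on this interval, and (4.1) follows.

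Take $R=\sqrt{2\log(1/\delta)}$ and $k_\delta(y)=(1-|y|/\delta)_+$. By (4.1) there is an absolute constant $A$ such that $\mathbf Ek_\delta(\eta-v)\ge\delta^A$ for $|v|\le R$ and small $\delta$. Define
$$\psi(y)=\delta^A\int_{-R}^R\frac{k_\delta(y-v)}{\mathbf Ek_\delta(\eta-v)}\,d\Phi_1(v).$$
Then $0\le\psi\le1$, $\operatorname{Lip}\psi\le1/\delta$ and $\mathbf E\psi(\eta)\ge\delta^A/2$. The law of $\eta$ reweighted by $\psi$ is a mixture, over a truncated normal $v$, of laws carried by $[v-\delta,v+\delta]$. It is therefore within $O(\delta)$ of $\mathcal N(0,1)$.

*Step 2. The rule.* Let
$$H=2\lceil L\rceil,\qquad m=\lceil H^{1/32}\rceil,\qquad\delta=m^{-1/(2A+1)}.$$
Draw an integer $j_0$ uniformly from $[0.5L/\log H,\ 0.6L/\log H]$ and put $t_j=H^{j_0+j}$. For large $N$, $\sqrt N\le t_0<t_m\le N$.

At time $t_j$, $j=1,\dots,m$, compute $T_{ji}=(J_{t_j})_{ii}^{1/2}\,(\hat c_{t_j})_i$. Stop with probability $\bar\psi(T_{j1})\bar\psi(T_{j2})$, where $\bar\psi=\psi+1_{[H,\infty)}$. At $t_m$, stop in any case.

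*Step 3. Reduction.* Fix $c$. Except with probability $O(mH^{-1}\log H)$, the value of $j_0$ is such that, for each $i$, either $c_it_m\le1/H$ or $c_it_0\ge H^{40}$. We condition on such a value.

Write $i'=3-i$. Since $\xi_{k,1}=x_{k-1}+x_{k-2}$ and $\xi_{k,2}=x_{k-2}-x_{k-1}$, the following sums telescope:
$$(J_t)_{12}=-x_{t-1}^2,\qquad\sum_{k\le t}z_i^k\xi_{k,i'}=-z_i^{t+1}x_{t-1}.\tag{4.2}$$
Also $2x_{t-1}=u_t(1)-u_t(-1)$. If $c_i=0$, these identities and (2.1) give
$$(1-\beta/2)z_i^tu_t(z_i)=W_{t,i}-\tfrac12\beta z_i^tu_t(z_{i'}),\qquad W_{t,i}=\sum_{k\le t}z_i^k\varepsilon_k.\tag{4.3}$$
The term containing $u_t(z_{i'})$ is bounded in $L^2$ by Lemma 3.1. In particular $\mathbf E_c\xi_{k,i}^2=O(k)$ when $c_i=0$.

Let $c^*$ be obtained from $c$ by replacing each $c_i\le1/(Ht_m)$ by zero. Then
$$\mathbf E_{c^*}(c-c^*)'J_{t_m}(c-c^*)=O(H^{-2}).$$
This expectation is twice the Kullback–Leibler divergence of $\mathbf P_{c^*}$ from $\mathbf P_c$ up to time $t_m$. It also bounds $\mathbf E_{c^*}|Y_\tau(c)-Y_\tau(c^*)|^2$. At a cost $O(1/H)$, we may therefore assume that each $c_i$ is either zero or at least $H^{40}/t_0$.

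*Step 4. The information matrix.* Let $t_0\le t\le t_m$ and $S_t=\sum_{k\le t}\xi_k\varepsilon_k$. Put $w_i^2(t)=t/(c_i(2-\beta))$ if $c_i>0$, and $w_i(t)=t$ otherwise. Then $\sqrt{t/2}\le w_i(t)\le t$.

By Lemma 3.1 and (4.3), $\mathbf E_cu_k(z_i)^2\le Cw_i^2(t)/t$ for $k\le t$. Hence, by (4.2),
$$\mathbf E_c|(J_t)_{12}|\le C\max_iw_i^2(t)/t\le Ct^{-1/2}w_1(t)w_2(t).\tag{4.4}$$
Identity (2.2) and the definition of $Q_t$ give
$$2(J_tc)_i=Q_t+2S_{t,i}-u_t(z_i)^2,\qquad Q_t=\sum_{k\le t}\varepsilon_k^2-2c'S_t+c'J_tc.$$
Up to errors $O(tH^{-20})$ in $L^1$, it follows that $(J_tc)_i=Q_t/2$ whenever $c_i>0$, and then that $Q_t=t+\beta Q_t/2$. For such $i$ the term $c_{i'}(J_t)_{12}$ is also $O(tH^{-20})$ in $L^1$, by (4.4). Thus
$$\mathbf E_c\left|(J_t)_{ii}/w_i^2(t)-1\right|=O(H^{-20})\qquad\text{if }c_i>0.\tag{4.5}$$

*Step 5. Coupling.* Form a vector of martingale sums with the following coordinates, for each $j=1,\dots,m$ and $i=1,2$.

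- If $c_i>0$, take $(S_{t_j,i}-S_{t_{j-1},i})/(w_i^2(t_j)-w_i^2(t_{j-1}))^{1/2}$.
- If $c_i=0$, take the increments of $W_{\cdot,i}$ over $(lt_{j-1},(l+1)t_{j-1}]$, $1\le l<H$, divided by $\sqrt{t_{j-1}}$.

The dimension is at most $H^2$. By (4.2), (4.4), (4.5) and the evenness of the $t_j$, each entry of the predictable covariation matrix is within $O(H^{-20})$ in $L^1$ of the corresponding entry of $I$. So the matrix is within $H^{-8}$ of $I$ in norm, except with probability $O(H^{-8})$.

Stop the sums just before their covariation ceases to be at most $\Gamma=(1+H^{-8})I$, and apply Lemma 4.2. On the event just described, the added covariance has trace $O(H^{-6})$. This couples our vector to within $H^{-2}$ of a standard normal vector, except with probability $O(H^{-2})$.

We now define independent variables $\eta_{ji}$.

If $c_i>0$, let $-\eta_{ji}$ be the corresponding normal coordinate. It differs from $S_{t_j,i}/w_i(t_j)$ by $O(H^{-1/2})$ in root mean square on the coupling event.

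If $c_i=0$, use the $H-1$ normal coordinates, multiplied by $H^{-1/2}$, as the increments of a Brownian motion $W$ over $[l/H,(l+1)/H]$. Complete $W$ with fresh randomness, and let $\eta_{ji}$ be the functional of Step 1. On the coupling event, $W$ differs from $t_j^{-1/2}W_{\lfloor t_j\cdot\rfloor,i}$ by $O(H^{-1/2})$ in root mean square, both at time 1 and in $L^2[0,1]$. Moreover, by (4.3), up to errors $O(t^{-1/2})$ in $L^2$,
$$(1-\beta/2)\frac{S_{t,i}}t=\frac12\Big(\frac{W_{t,i}^2}t-1\Big),\qquad(1-\beta/2)\frac{(J_t)_{ii}^{1/2}}t=\big\|t^{-1/2}W_{\lfloor t\cdot\rfloor,i}\big\|.$$

Outside an event of probability $O(mH^{-1/2})$, all these errors are at most $H^{-1/4}$. We may also require that every $1/\|W\|$, every $|W(1)|$ and every normal $|\eta_{ji}|$ is at most $H^{1/50}$. By (4.4) and (4.5), we may further require that the relative errors in (4.5) and the ratios $|J_{12}|/\sqrt{J_{11}J_{22}}$ are at most $1/H$ at all times $t_j$. Lemma 4.1 then gives, for all $j$ and $i$,
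$$|(Y_{t_j}(c))_i-\eta_{ji}|\le H^{-1/8},\qquad|T_{ji}-c_i(J_{t_j})_{ii}^{1/2}-\eta_{ji}|\le H^{-1/8}.\tag{4.6}$$
In particular, $T_{ji}\ge H$ exactly when $c_i>0$.

*Step 6. Conclusion.* Compare our rule with the ideal one that accepts at step $j$ with probability $\prod_{i:c_i=0}\psi(\eta_{ji})$, using the same auxiliary uniform variables. By (4.6), they disagree with probability
$$O(mH^{-1/2}+mH^{-1/8}/\delta)=O(\delta).$$
The ideal rule accepts at no step with probability at most $\exp(-m\delta^{2A}/4)=e^{-1/(4\delta)}$. Its first accepted pair has independent coordinates, each within $O(\delta)$ of $\mathcal N(0,1)$ by Step 1.

By (4.6), the law of $Y_\tau(c)$ is therefore within $O(\delta)$ of $\mathcal N(0,I_2)$ in the bounded Lipschitz distance, uniformly in $c$. Since $\delta$ has the order of a negative power of $\log N$, the upper bound is proved. The lower bound follows from Theorem 2.1, because $U_N\subset U$ for large $N$. $\Box$

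## References

1. Chan, N.H. and Wei, C.Z. (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. *Ann. Statist.* 16, 367–401.
2. Galtchouk, L. and Konev, V. (2004). On uniform asymptotic normality of sequential least squares estimators for the parameters in a stable AR(p). *J. Multivariate Anal.* 91, 119–142.
3. Galtchouk, L. and Konev, V. (2008). On asymptotic normality of sequential LS-estimates of unstable autoregressive processes. arXiv:0810.1004.
4. Galtchouk, L. and Konev, V. (2010). On asymptotic normality of sequential LS-estimate for unstable autoregressive process AR(2). *J. Multivariate Anal.* 101, 2616–2636.
5. Holberg, C. and Ditlevsen, S. (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.
6. Hylleberg, S., Engle, R.F., Granger, C.W.J. and Yoo, B.S. (1990). Seasonal integration and cointegration. *J. Econometrics* 44, 215–238.
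7. Lai, T.L. and Siegmund, D. (1983). Fixed accuracy estimation of an autoregressive parameter. *Ann. Statist.* 11, 478–485.
8. Mathias, R. (1997). A bound for the matrix square root with application to eigenvector perturbation. *SIAM J. Matrix Anal. Appl.* 18, 861–867.
9. Shiryaev, A.N. and Spokoiny, V.G. (1997). On sequential estimation of an autoregressive parameter. *Stochastics Stochastics Rep.* 60, 219–240.
10. Weng, R.C. and Woodroofe, M. (2006). Approximate confidence sets for a stationary AR(p) process. *J. Statist. Plann. Inference* 136, 2719–2745.
11. Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.* 17, 1087–1102.
12. Woodroofe, M. and Coad, D.S. (1997). Corrected confidence sets for sequentially designed experiments. *Statist. Sinica* 7, 53–74.
13. Ying, M., Khamaru, K. and Zhang, C.-H. (2023). Adaptive linear estimating equations. arXiv:2307.07320.
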